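\documentclass[11pt]{article}
\usepackage[a4paper,top=3cm,bottom=2cm,left=2cm,right=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\be}{\bm{e}}
\newcommand{\eps}{\epsilon}
\newcommand{\essr}{\epsilon_{\textup{SSR}}}
\newcommand{\Trow}{T_{\textup{row}}}
\newcommand{\Tcol}{T_{\textup{col}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

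\begin{document}

\title{Transfer Learning for Missing Not-at-Random Matrix Completion:\\ A Short Proof by Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Jalan, Jedra, Mazumdar, Mukherjee and Sarkar (ICML 2025). The theorem bounds the entrywise error in recovering a matrix $Q$ from a few actively sampled rows and columns, using features learned from a related matrix $P$. The original proof imports a matrix concentration inequality. We replace it with an elementary observation: a power of an empirical mean is the average of a product of resampled factors, and each factor that is drawn for the first time is independent of the preceding ones. Besides linear algebra, the proof uses only Jensen's inequality, Markov's inequality and the scalar Gaussian tail bound. The estimator, the sampling budgets and the confidence level are unchanged, and the dependence on the error in the source features improves.
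\end{abstract}

\section{Introduction}

We revisit the problem of completing a low-rank matrix $Q$ when most of its rows and columns are never measured. This Missing Not-at-Random (MNAR) pattern arises when an experiment can be run on only a few patients and a few genes. Jalan, Jedra, Mazumdar, Mukherjee and Sarkar~\cite{jalan} showed that a related source matrix $P$ makes the problem solvable. They estimate row and column features from $P$, sample the rows and columns of $Q$ from $G$-optimal designs for these features, and fit $Q$ by least squares. Their main upper bound~\cite[Theorem 2.6]{jalan} controls every entry of the error, and it needs no incoherence assumption.

The difficulty in that theorem is to show that $O(d\log(m+n))$ random rows already cover every direction of the $d$-dimensional feature space, where $Q$ is $m\times n$. The original proof takes this from a two-sided bound of matrix Bernstein type~\cite{taupin}. The standard proofs of such bounds rest in turn on the Golden--Thompson inequality or on Lieb's concavity theorem~\cite{aw,tropp12}. The estimator is then analyzed as a misspecified regression in dimension $d^2$. We show that both the concentration inequality and the passage to dimension $d^2$ can be avoided.

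\textbf{Contributions.}
\begin{itemize}
\item[(i)] We give an \textbf{elementary proof of the sampling step} (Proposition~\ref{prop:resampling}). It is a one-step recursion for a squared Frobenius norm, and uses no matrix exponentials, trace inequalities, symmetrization or nets.
\item[(ii)] We deduce the \textbf{main theorem of~\cite{jalan} at full strength} (Theorem~\ref{thm:main}) by treating rows and columns separately. This also reduces the factor $d^2\essr^2$ in its second term to $d\essr^2+d^2\essr^4$, where $\essr$ is the error in the features.
\item[(iii)] For completeness, we derive the accompanying \textbf{minimax lower bound} (Theorem~\ref{thm:lb}) from a standard one-dimensional Bayes calculation in place of Fano's method.
\end{itemize}

\paragraph{Setup.} The source and target are $P,Q\in\RR^{m\times n}$. After seeing a corrupted copy $\tilde P$ of the source, the learner picks rows $i_1,\dots,i_{\Trow}$ and columns $j_1,\dots,j_{\Tcol}$, which may be random and may repeat. It then receives the $\Trow\times\Tcol$ matrix $\tilde Q$ with entries
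\begin{equation}\label{eq:obs}
\tilde Q_{sr}=Q_{i_s j_r}+\xi_{sr},
\end{equation}
where the $\xi_{sr}$ are i.i.d.\ $\mathcal N(0,\sigma_Q^2)$ and independent of everything else. This is the active sampling model of~\cite{jalan}, with the $\Trow\Tcol$ observations arranged in a table.

\subsection{Organization of the Paper}

Section~\ref{sec:main} states the results and explains the argument. Section~\ref{sec:related} identifies the ideas taken from earlier work, and Section~\ref{sec:conclusion} concludes. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Notation and Problem Setup}

Write $[n]=\{1,\dots,n\}$. Logarithms are natural. Vectors are boldface, $\|\cdot\|$ is their Euclidean norm, and $\be_i$ is a standard basis vector. For a matrix $A$, we write $\|A\|_2$, $\|A\|_F$, $\|A\|_{\max}$ and $\|A\|_{2\to\infty}$ for its operator norm, Frobenius norm, largest absolute entry and largest row norm. The positive semidefinite order is $\succeq$. The set of $m\times d$ matrices with orthonormal columns is $\cO^{m\times d}$. Each row of such a matrix has norm at most $1$.

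\begin{defn}[Matrix Transfer Model~\cite{jalan}]
For $1\le d\le\min(m,n)$, the class $\mathcal F_{m,n,d}$ consists of the pairs
\[
P=U\Sigma_PV^\top,\qquad Q=UZV^\top,
\]
with $U\in\cO^{m\times d}$, $V\in\cO^{n\times d}$, diagonal $\Sigma_P\succeq0$, and arbitrary $Z\in\RR^{d\times d}$.
\end{defn}

In~\cite{jalan} the matrix $Z$ is written as a product $T_1RT_2^\top$. We will not need this factorization.

\section{Main Findings}\label{sec:main}

\subsection{Lower Bound for Active Sampling}

We begin with the benchmark for the estimator. It is~\cite[Theorem 2.2]{jalan} with an explicit constant, and it is not used in the proof of the upper bound.

\begin{theorem}[Minimax lower bound]\label{thm:lb}
Let $\sigma_Q>0$. Every procedure that sees $P$ exactly, then chooses its rows and columns, and then computes $\hat Q$ from the observations~\eqref{eq:obs} satisfies
\[
\sup_{(P,Q)\in\mathcal F_{m,n,d}}\EE\|\hat Q-Q\|_{\max}^2\ \ge\ \frac{d^2\sigma_Q^2}{\Trow\Tcol}.
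\]
\end{theorem}

\subsection{Estimation Framework}

The assumption and the estimator below are those of~\cite{jalan}. The source data enter only through estimates of the singular subspaces.

\begin{assumption}[Singular Subspace Recovery]\label{ass:ssr}
From $\tilde P$ we obtain $\hat U\in\cO^{m\times d}$ and $\hat V\in\cO^{n\times d}$ with
\[
\min_{W\in\cO^{d\times d}}\|\hat U-UW\|_{2\to\infty}\le\essr,
\qquad
\min_{W\in\cO^{d\times d}}\|\hat V-VW\|_{2\to\infty}\le\essr.
\]
\end{assumption}

Let $\bu_i,\bv_j,\hat\bu_i,\hat\bv_j\in\RR^d$ be the rows of $U,V,\hat U,\hat V$, viewed as column vectors.

\begin{defn}[Approximate $G$-optimal design]
Let $\bz_1,\dots,\bz_k$ span $\RR^d$. For a distribution $\pi$ on $[k]$, put
\[
\Lambda(\pi)=\sum_{i}\pi(i)\,\bz_i\bz_i^\top,\qquad g(\pi)=\max_{i}\ \bz_i^\top\Lambda(\pi)^{-1}\bz_i,
\]
with $g(\pi)=\infty$ if $\Lambda(\pi)$ is singular. Call $\pi$ \emph{$\eps$-approximately $G$-optimal} if $g(\pi)\le(1+\eps)\inf_{\pi'}g(\pi')$.
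\end{defn}

\paragraph{Active Sampling Estimator.}
\begin{enumerate}
\item Take $\eps$-approximately $G$-optimal designs $\hat\rho$ for $(\hat\bu_i)_{i\in[m]}$ and $\hat\zeta$ for $(\hat\bv_j)_{j\in[n]}$.
\item Draw $i_1,\dots,i_{\Trow}$ i.i.d.\ from $\hat\rho$ and $j_1,\dots,j_{\Tcol}$ i.i.d.\ from $\hat\zeta$, and observe $\tilde Q$.
\item Let $X\in\RR^{\Trow\times d}$ have rows $\hat\bu_{i_s}^\top$, and let $Y\in\RR^{\Tcol\times d}$ have rows $\hat\bv_{j_r}^\top$. Return
\begin{equation}\label{eq:ls}
\hat Q=\hat U\hat\Theta\hat V^\top,\qquad
\hat\Theta\in\operatorname*{arg\,min}_{\Theta\in\RR^{d\times d}}\|\tilde Q-X\Theta Y^\top\|_F^2.
\end{equation}
\end{enumerate}

\subsection{Upper Bound for Active Sampling}

Least squares is stable when the sampled features are not too small in any direction. The next proposition provides this. Its tail bound is a known consequence of the matrix Chernoff inequality~\cite{tropp12}. Our contribution is the direct proof.

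\begin{prop}[Resampling bound]\label{prop:resampling}
Let $\gamma\ge1$, and let $\bx_1,\dots,\bx_t\in\RR^d$ be i.i.d.\ with $\|\bx_s\|\le1$ and $\EE[\bx_s\bx_s^\top]=I/\gamma$. Then $S=\frac1t\sum_{s=1}^t\bx_s\bx_s^\top$ satisfies
\[
\EE\big\|(I-S)^t\big\|_F^2\le d\,e^{-t/(2\gamma)}
\qquad\text{and}\qquad
\PP\Big[\lambda_{\min}(S)<\frac1{8\gamma}\Big]\le d\,e^{-t/(5\gamma)}.
\]
\end{prop}

To see why, expand the power $(I-S)^t$. It is the average of all products of $t$ factors chosen, with repetition, among the contractions $I-\bx_s\bx_s^\top$. Build a random such product one factor at a time. A factor that has not yet appeared is independent of the product so far, so it shrinks the expected squared norm by a factor $1-1/\gamma$ or better. A repeated factor is not independent, but as a contraction it cannot increase the norm. On average at least half of the factors are new. Hence $(I-S)^t$ is small, which rules out a small eigenvalue of $S$.

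We can now state the main theorem.

\begin{theorem}[Error bound for active sampling]\label{thm:main}
Let $(P,Q)\in\mathcal F_{m,n,d}$ and suppose that Assumption~\ref{ass:ssr} holds. Let $0\le\eps<\frac1{10}$ and $\Trow,\Tcol\ge20\,d\log(m+n)$. With probability at least $1-2(m+n)^{-2}$, the active sampling estimator satisfies
\begin{equation}\label{eq:sharp}
\|\hat Q-Q\|_{\max}\le 27\,d\,\sigma_Q\sqrt{\frac{\log(m+n)}{\Trow\Tcol}}
+\big(8\sqrt d\,\essr+16\,d\,\essr^2\big)\|Q\|_2,
\end{equation}
and also
\begin{equation}\label{eq:original}
\|\hat Q-Q\|_{\max}^2\le 3200\bigg(\frac{d^2\sigma_Q^2\log(m+n)}{\Trow\Tcol}+d^2\essr^2\|Q\|_2^2\bigg).
\end{equation}
\end{theorem}

Eq.~\eqref{eq:original} gives Theorem 2.6 of~\cite{jalan}, with its absolute constants equal to $C=3200$ and $C'=2$.\footnote{The display in the arXiv version of~\cite{jalan} omits the plus sign between the two terms. The text that follows it describes the bound as their sum.} Its first term matches Theorem~\ref{thm:lb} up to a constant and the logarithm.

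The deduction from Proposition~\ref{prop:resampling} is short. Least squares writes each feature $\hat\bu_i$ as a weighted sum of the sampled features, and the proposition shows that the weights have Euclidean norm at most $3\sqrt{d/\Trow}$. Columns behave in the same way. The entry $\hat Q_{ij}$ is obtained by applying these row and column weights to the table $\tilde Q$. Small weights average out the noise, which gives the first term of~\eqref{eq:sharp}. Small weights that reproduce the estimated features exactly must reproduce the true features approximately, which gives the second.

\begin{remark}[Dependence on the source error]
When $\essr^2\le1/d$, the second term of~\eqref{eq:sharp} contributes $O(d\,\essr^2\|Q\|_2^2)$ to the squared error. This is a factor $d$ smaller than in~\cite{jalan}. A regression in dimension $d^2$ charges every feature error for both the row weights and the column weights. To first order, an error in a row feature is amplified by the row weights alone.
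\end{remark}

\section{Related Work}\label{sec:related}

\textbf{Transfer learning for matrix completion.} The model, the estimator, the bound~\eqref{eq:original} and the rate in Theorem~\ref{thm:lb} are due to Jalan et al.~\cite{jalan}. Theirs is the only earlier proof of~\eqref{eq:original} that we know. They already use the product structure of the design, in Kronecker form, and our union bound over the Gaussian noise is the same as theirs. Other models of transfer and of inexact side information are studied in~\cite{liu,yang}.

\textbf{Matrix concentration.} Sampling bounds of order $d\log d$ go back to Rudelson~\cite{rudelson}, who used the noncommutative Khintchine inequality. Later approaches use the Golden--Thompson inequality~\cite{aw,oliveira}, Lieb's theorem~\cite{tropp12}, exchangeable pairs~\cite{mackey}, or symmetrization and trace moments~\cite{tropp16}. Barrier potentials control the smallest eigenvalue under moment assumptions~\cite{srivastava,yaskov}. The bound used in~\cite{jalan} is due to Taupin, Jedra and Prouti\`ere~\cite{taupin}. It controls both ends of the spectrum to any relative accuracy. Theorem~\ref{thm:main} needs only the lower end, up to a constant factor, and this leaves room for a simpler argument.

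\textbf{Products of random contractions.} The one-step estimate~\eqref{eq:step} comes from the analysis of the randomized Kaczmarz method by Strohmer and Vershynin~\cite{strohmer}. Comparing the mean iterate with the mean squared error is also standard in that literature~\cite{gower}. Concentration for products of independent contractions is developed in~\cite[Section 7]{huang}, and drawing with replacement from one's own sample is Efron's bootstrap~\cite{efron}. The Kaczmarz analysis normally deduces convergence from a bound on the smallest eigenvalue. We run the iteration on a bootstrap sample and argue in the opposite direction. We are not aware of an earlier use of this argument.

\textbf{Optimal design and misspecification.} Lemma~\ref{lem:kw} is one direction of the Kiefer--Wolfowitz theorem~\cite{kw}, and we include its classical proof. Lattimore, Szepesv\'ari and Weisz~\cite[Section 4]{lsw} showed that least squares on a $G$-optimal design amplifies misspecification by $O(\sqrt d)$. Maran and Szepesv\'ari~\cite{maran} present this as an instance of Lebesgue's lemma from approximation theory. Eq.~\eqref{eq:features} below is that argument, applied to the features instead of the entries of $Q$.

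\section{Conclusion and Future Work}\label{sec:conclusion}

The active sampling guarantee of~\cite{jalan} follows from a second-moment recursion for a resampled product (Proposition~\ref{prop:resampling}) and the explicit solution of the least-squares problem. We have not treated the passive sampling results of that paper. It would be interesting to know whether the term $d\,\essr^2\|Q\|_2$ in~\eqref{eq:sharp} is necessary. Another question is whether resampling can also bound the largest eigenvalue of $S$. There the natural factors $I+\bx_s\bx_s^\top$ are not contractions, so repeated factors can no longer be ignored.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Preliminaries}

We need one classical fact about designs.

\begin{lemma}[\cite{kw}]\label{lem:kw}
If $\bz_1,\dots,\bz_k$ span $\RR^d$, then $\inf_\pi g(\pi)\le d$.
\end{lemma}

\begin{proof}
Let $\pi$ maximize $\det\Lambda(\pi)$ over the simplex, and put $\Lambda=\Lambda(\pi)$. The maximum is positive because the vectors span. Moving mass toward index $i$ cannot increase the determinant, so
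\[
0\ \ge\ \frac{\mathrm d}{\mathrm dh}\log\det\big((1-h)\Lambda+h\,\bz_i\bz_i^\top\big)\Big|_{h=0}=\bz_i^\top\Lambda^{-1}\bz_i-d.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

\begin{proof}
Let the columns of $U$ and $V$ be the first $d$ standard basis vectors, and let $P=UV^\top$. The number $n_{ij}$ of observations of entry $(i,j)$ has a law that does not depend on $Q$. These numbers sum to $\Trow\Tcol$, so some $(i,j)\in[d]^2$ has $\EE n_{ij}\le\Trow\Tcol/d^2$. Take $Q=\theta\,\be_i\be_j^\top$ with $\theta\sim\mathcal N(0,\tau^2)$, so that $(P,Q)\in\mathcal F_{m,n,d}$. Given the data, $\theta$ has variance $(\tau^{-2}+n_{ij}/\sigma_Q^2)^{-1}$. By Jensen's inequality,
\[
\EE(\hat Q_{ij}-\theta)^2\ge\EE\bigg[\Big(\frac1{\tau^2}+\frac{n_{ij}}{\sigma_Q^2}\Big)^{-1}\bigg]\ge\Big(\frac1{\tau^2}+\frac{\Trow\Tcol}{d^2\sigma_Q^2}\Big)^{-1}.
\]
The worst-case risk is at least this average risk. Now let $\tau\to\infty$.
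\end{proof}

\subsection{Proof of Proposition~\ref{prop:resampling}}

\begin{proof}
Draw $J_1,\dots,J_t$ uniformly from $[t]$, independently of each other and of the sample. Define
\[
\by_s=\bx_{J_s},\qquad M_0=I,\qquad M_s=(I-\by_s\by_s^\top)M_{s-1}.
\]
Given $\bx_1,\dots,\bx_t$, the factors of $M_t$ are independent with mean $I-S$. Hence $\EE[M_t\mid\bx_1,\dots,\bx_t]=(I-S)^t$, and Jensen's inequality gives $\EE\|(I-S)^t\|_F^2\le\EE\|M_t\|_F^2$.

We bound the right side one factor at a time. Since $\|\by_s\|\le1$,
\begin{equation}\label{eq:step}
\|M_s\|_F^2=\|M_{s-1}\|_F^2-(2-\|\by_s\|^2)\,\|M_{s-1}^\top\by_s\|^2\le\|M_{s-1}\|_F^2-\|M_{s-1}^\top\by_s\|^2.
\end{equation}
Condition only on the history $\mathcal H=(J_r,\by_r)_{r<s}$. This fixes $M_{s-1}$ and reveals at most $s-1$ of the vectors $\bx_k$. The remaining vectors keep their original law, and $J_s$ is still uniform and independent of the sample. Dropping the revealed terms, which are positive semidefinite, we get
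\[
\EE[\by_s\by_s^\top\mid\mathcal H]=\frac1t\sum_{k=1}^t\EE[\bx_k\bx_k^\top\mid\mathcal H]\ \succeq\ \frac{t-s+1}{t\gamma}\,I.
\]
So~\eqref{eq:step} yields $\EE\|M_s\|_F^2\le\big(1-\frac{t-s+1}{t\gamma}\big)\EE\|M_{s-1}\|_F^2$. As $\|M_0\|_F^2=d$, the first claim follows from
\[
\EE\|M_t\|_F^2\le d\exp\Big(-\sum_{s=1}^t\frac{t-s+1}{t\gamma}\Big)\le d\,e^{-t/(2\gamma)}.
\]

If $\lambda_{\min}(S)<\frac1{8\gamma}$, then $I-S$ has an eigenvalue above $1-\frac1{8\gamma}=\big(1+\frac1{8\gamma-1}\big)^{-1}\ge e^{-1/(7\gamma)}$, and so $\|(I-S)^t\|_F^2\ge e^{-2t/(7\gamma)}$. The second claim follows from Markov's inequality, because $\frac12-\frac27>\frac15$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Put $N=m+n$, and condition on $\hat U,\hat V,\hat\rho,\hat\zeta$. Absorbing the two rotations of Assumption~\ref{ass:ssr} into $U$, $V$ and $Z$, we have
\[
Q_{ij}=\bu_i^\top Z\bv_j,\qquad\|Z\|_2=\|Q\|_2,\qquad\|\hat\bu_i-\bu_i\|\le\essr,\qquad\|\hat\bv_j-\bv_j\|\le\essr.
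\]
All of these vectors have norm at most $1$, so we may assume $\essr\le2$.

\textbf{Step 1: the weights are small.} Let $\Lambda=\Lambda(\hat\rho)$ and $\gamma=9d/8$. By Lemma~\ref{lem:kw},
\[
\hat\bu_i^\top\Lambda^{-1}\hat\bu_i\le(1+\eps)d\le\gamma\qquad\text{for all }i\in[m].
\]
Thus Proposition~\ref{prop:resampling} applies to $\bx_s=(\gamma\Lambda)^{-1/2}\hat\bu_{i_s}$ with $t=\Trow$. It gives $X^\top X\succeq\frac{\Trow}{8}\Lambda$, except with probability at most $d\,e^{-8\Trow/(45d)}\le dN^{-3}$. The same argument applies to $Y$. Since $2d\le N$, both bounds hold with probability at least $1-N^{-2}$. Fix sampled rows and columns for which they do, and set
\[
A=\hat U(X^\top X)^{-1}X^\top,\qquad B=\hat V(Y^\top Y)^{-1}Y^\top.
\]
Then $AX=\hat U$ and $BY=\hat V$. Moreover, for all $i$ and $j$,
\begin{equation}\label{eq:weights}
\sum_sA_{is}^2=\hat\bu_i^\top(X^\top X)^{-1}\hat\bu_i\le\frac{8\gamma}{\Trow}=\frac{9d}{\Trow},
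\qquad\text{and likewise}\qquad
\sum_rB_{jr}^2\le\frac{9d}{\Tcol}.
\end{equation}
The normal equations for~\eqref{eq:ls} read $X^\top X\hat\Theta\,Y^\top Y=X^\top\tilde QY$, so $\hat Q=A\tilde QB^\top$. Substituting~\eqref{eq:obs},
\begin{equation}\label{eq:split}
\hat Q_{ij}=\bar\bu_i^\top Z\bar\bv_j+\sum_{s,r}A_{is}B_{jr}\xi_{sr},
\qquad\text{where}\quad
\bar\bu_i=\sum_sA_{is}\bu_{i_s},\quad\bar\bv_j=\sum_rB_{jr}\bv_{j_r}.
\end{equation}

\textbf{Step 2: the bias.} By~\eqref{eq:weights} and Cauchy--Schwarz, $\sum_s|A_{is}|\le3\sqrt d$. The identity $AX=\hat U$ says that $\sum_sA_{is}\hat\bu_{i_s}=\hat\bu_i$. Therefore
\begin{equation}\label{eq:features}
\|\bar\bu_i-\bu_i\|=\Big\|\sum_sA_{is}(\bu_{i_s}-\hat\bu_{i_s})+(\hat\bu_i-\bu_i)\Big\|\le4\sqrt d\,\essr=:\delta.
\end{equation}
Likewise $\|\bar\bv_j-\bv_j\|\le\delta$. Since $\|\bu_i\|,\|\bv_j\|\le1$, we get $|\bar\bu_i^\top Z\bar\bv_j-Q_{ij}|\le(2\delta+\delta^2)\|Q\|_2$. This is the second term of~\eqref{eq:sharp}.

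\textbf{Step 3: the noise.} By~\eqref{eq:weights}, the double sum in~\eqref{eq:split} is a centered Gaussian with standard deviation at most $\nu=9d\sigma_Q/\sqrt{\Trow\Tcol}$. Its absolute value exceeds $3\nu\sqrt{\log N}$, the first term of~\eqref{eq:sharp}, with probability at most $2N^{-9/2}$. A union bound over the $mn\le N^2/4$ entries costs less than $N^{-2}$. Together with Steps 1 and 2, this proves~\eqref{eq:sharp} with probability at least $1-2N^{-2}$.

Finally, $\essr\le2$ gives $8\sqrt d\,\essr+16\,d\,\essr^2\le40\,d\,\essr$. Squaring~\eqref{eq:sharp} and using $(a+b)^2\le2a^2+2b^2$ yields~\eqref{eq:original}.
\end{proof}

\end{document}
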